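\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{Sharp Minimax Risk for Multi-Task Regression with as Few as One Sample per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning systems fit a separate high dimensional model to each of a large number of related tasks, using far fewer samples per task than parameters. The simplest example is linear regression with one sample at each node of a graph, and parameters that vary smoothly along the edges. Error bounds exist for particular estimators. The minimax risk, however, has been known only implicitly, through the expected inverse of a large random matrix under an unknown least favorable prior. Here we determine it, including the leading constant, for Gaussian inputs whose dimension $d$ is large compared with the logarithm of the problem size.

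The answer is the value of a semidefinite program whose size does not depend on $d$. The result covers every graph, and more generally any bounded class defined by convex quadratic similarity constraints. It is uniform in the sample sizes and in the noise level, down to noiseless interpolation. For example, on a long cycle with one sample per node, noise variance $\sigma^2$ and mean squared difference at most $\delta^2$ between neighbors, the risk is asymptotic to the positive root of $\rho^3=\frac{3}{4\pi^2}d^2\delta^2(\sigma^2+\rho)^2$. The proof constructs a polynomial approximation to the inverse of the random matrix, with an exponentially small residual and no dependence on any condition number.
\end{abstract}

\begin{IEEEkeywords}
Multi-task learning; Minimax risk; Graph Laplacian; Interpolation; Random matrices.
\end{IEEEkeywords}

\section{Introduction}

Sharing information between related tasks is a standard remedy for scarce data \cite{emp}. It underlies transfer learning, the personalization of models to users, and the estimation of models that drift over time. A common formalization places the tasks at the nodes of a graph and requires neighboring parameter vectors to be close \cite{wwks,tyagi}. The basic statistical question is how the smallest attainable error depends on the graph, the dimension, the sample sizes and the noise.

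{\it Role of the local sample size:} When each task has many more samples than parameters, local least squares reduces this question to denoising, where Pinsker's theory applies \cite{pinsker}. The reduction is unavailable when sharing matters most. A task with one sample has a design of rank one, and even noiseless labels leave a positive error. Replacing the design by its expectation misses this error entirely. We solve the problem in a form that includes this regime.

{\it Model:} There are $n$ tasks, whose parameters $w_i\in\R^d$ are the rows of a matrix $W$. Task $i$ has $m_i\ge0$ samples and noise level $\sigma_i\ge0$. We require $\sigma_i>0$ only when $m_i>d$. Let $N=\sum_i m_i\ge1$. Sample $s$ belongs to task $i(s)$, and
\begin{equation}
y_s=x_s\cdot w_{i(s)}+\sigma_{i(s)}\xi_s ,
\end{equation}
where the $x_s\sim\mathcal N(0,I_d)$ and $\xi_s\sim\mathcal N(0,1)$ are all independent. The $x_s$ are the rows of a matrix $X$.

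Similarity is specified by $p\ge1$ positive semidefinite $n\times n$ matrices $L_j$. We assume that $WW^T$ lies in
\begin{equation}
\cK=\{\Sigma\succeq0:\ \tr(L_j\Sigma)\le1,\ j=1,\dots,p\}.
\end{equation}
This includes a bound on a graph Laplacian form, separate bounds on the distances $|w_i-w_{i'}|$, and norm bounds. Given $A\succeq0$, the loss is $\ell=\|A^{1/2}(\hat W-W)\|_F^2$. Thus $A=I/n$ gives the average excess prediction error, and $A=e_ie_i^T$ describes transfer to task $i$. The minimax risk over all estimators is
\begin{equation}
R^*=\inf_{\hat W}\ \sup_{W:\,WW^T\in\cK}\E\,\ell .
\end{equation}

{\it Formula obtained in this paper:} For $t>0$ and an $n\times n$ matrix $K\succ0$, put
\[
Q_t(K)=\diag\Big(\frac{m_i}{t(\sigma_i^2+K_{ii})}\Big).
\]
Let $V(t)$ be the supremum of $\tr(AK)$ over positive definite pairs $(K,\Sigma)$ satisfying
\begin{equation}\label{feas}
\Sigma\in\cK,\qquad K^{-1}\succeq\Sigma^{-1}+Q_t(K),
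\end{equation}
with $V(t)=0$ if there are none. The function $V$ is nondecreasing. With $Y=[\,I\ \ \diag(\sqrt{m_i})\,]$, Schur complementation turns the matrix inequality into
\[
Y^TKY\preceq\Sigma\oplus t\diag(\sigma_i^2+K_{ii}).
\]
This is linear in $(K,\Sigma)$, so $V(t)$ is the value of a semidefinite program. One may read $K$ as the Gram matrix of the estimation errors. The formula then says that the error $K_{ii}$ of a task acts as extra noise on its own labels.

{\it Theorem 1:} There are absolute constants $C,c>0$ with the following property. Suppose that $0<\epsilon\le1/4$ and
\begin{equation}\label{dim}
d\ge C\epsilon^{-3}\log(nd+N+p).
\end{equation}
Put $d_-=(1-\epsilon)d$, $d_+=d/(1-\epsilon)$ and $V_0=\sup_{\Sigma\in\cK}\tr(A\Sigma)$. Then
\begin{equation}\label{main}
(1-3\epsilon)V(d_-)\le R^*\le(1+\epsilon)V(d_+)+e^{-c\epsilon^3d}\,V_0 .
\end{equation}

For graph-smooth parameters $V_0$ is infinite, since the common mean of the tasks is unconstrained. Theorem 2 below removes the last term in that case. Some shift in $d$ is unavoidable near an interpolation threshold. A single unconstrained task has minimax risk $d\sigma^2/(m-d-1)$, whereas $V(d)=d\sigma^2/(m-d)$.

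\section{Relation to previous work}

Minimax rates for a smooth signal observed directly at every node are known on grids and under eigenvalue growth conditions \cite{swt,kvz}. For partial linear measurements, Tyagi \cite{tyagi} bounds the error of Laplacian-penalized least squares and deduces consistency on certain graphs under very sparse sampling. Minimax rates are also available for particular models of transfer \cite{kalan}, personalization \cite{chen,duan} and varying coefficients \cite{klopp}. Dicker \cite{dicker} found the sharp asymptotic risk of a single high dimensional task. To our knowledge, no explicit characterization was known for a general graph with few samples per node, even up to constants.

{\it Relation to variational formulas:} The closest general result is due to Pathak, Wainwright and Xiao \cite{pwx}. For one ellipsoid and a general random design, they identify the minimax risk with the largest Gaussian Bayes risk to within a factor of four, and more tightly in several examples. In our problem their formula contains the expected inverse of an $nd\times nd$ random matrix. Our contribution is to evaluate this expectation uniformly over all priors, which turns the problem into a deterministic $n\times n$ program. Uniformity is essential because the least favorable prior can be arbitrarily ill conditioned.

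{\it Relation to mean field and random matrix theory:} With equality, Eq.(\ref{feas}) is the linear kernel case of a heuristic approximation to multi-task learning curves due to Ashton and Sollich \cite{ashton}. Related rigorous approximations assume proportional asymptotics with bounded covariances and fixed regularization \cite{wagner}, or identically distributed samples \cite{cm}.

Bandeira, Boedihardjo and van Handel \cite{bbvh} showed that general Gaussian matrices with small entrywise covariance behave like their free analogues. This is the phenomenon behind Lemma 2 below. Their spectral bound would require $d\gg\log^3(nd+N)$ here. We give a direct proof that needs one logarithm. It combines a factorization of the kind used for free operators \cite{lehner} with the exponential weights of Combes and Thomas \cite{ct}.

\subsection{Reduction to a Gaussian Bayes risk}

We first give the version of the argument of \cite{pinsker,dicker,pwx} that we need. It allows several constraints, unbounded classes and zero noise.

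Let $\pi_\Sigma$ be the prior under which the columns of $W$ are independent $\mathcal N(0,\Sigma/d)$ vectors. The posterior is Gaussian, its mean is linear in $y$, and its covariance depends only on $X$. Write $b_\Sigma(X)$ for the expected loss of the posterior mean given $X$, and $f(\Sigma)=\E\,b_\Sigma(X)$ for the Bayes risk.

{\it Lemma 1:} (a) $R^*\le f^*:=\sup\{f(\Sigma):\Sigma\in\cK,\ \Sigma\succ0\}$.

(b) If Eq.(\ref{dim}) holds and $\Sigma/(1-\epsilon)\in\cK$, then $R^*\ge(1-\epsilon)f(\Sigma)$.

{\it Proof of (a):} Assume $f^*<\infty$. Consider estimates $h$ of $A^{1/2}W$ that are linear in $y$, have coefficients depending on $X$, and are square integrable under $\pi_I$. They form a Hilbert space, and each $\pi_\Sigma$ with $\Sigma\succ0$ induces an equivalent norm on it. Their average loss $\mathcal B(h,\Sigma)$ under $\pi_\Sigma$ is finite and affine in $\Sigma$. For $\Sigma\succ0$ it is continuous, convex and coercive in $h$, with minimum $f(\Sigma)$.

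The sets $\{h:\mathcal B(h,\Sigma)\le f^*\}$, indexed by the positive definite $\Sigma\in\cK$, are therefore weakly compact. Any finitely many of them intersect, by coercivity and Sion's minimax theorem \cite{sion} on the convex hull of their indices. Hence some $h$ belongs to all of them. By continuity, $\mathcal B(h,\Sigma)\le f^*$ on all of $\cK$.

Now draw a uniform orthogonal matrix $O$, apply $h$ to the data $(O^Tx_s,y_s)$, and rotate the result back. These data follow the model with parameter $WO$, and their inputs are independent of $O$. The first two moments of $WO$ are those of $\pi_{WW^T}$. Since the risk of $h$ is quadratic in the parameter, the new estimator has risk $\mathcal B(h,WW^T)\le f^*$ at $W$.

{\it Proof of (b):} Under $\pi_\Sigma$, the variable $\tr(L_jWW^T)$ is a nonnegative combination of $\chi^2_d/d$ variables with total weight at most $1-\epsilon$. By Jensen's inequality and the Chernoff bound, it exceeds $1$ with probability at most $e^{-\epsilon^2d/8}$. The event $\mathcal A=\{WW^T\in\cK\}$ thus fails with probability at most $pe^{-\epsilon^2d/8}\le\epsilon^2/3$.

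Fix any estimator. Given the data, $\ell$ is the squared norm of a Gaussian vector, so $\E[\ell^2|X,y]\le3\E[\ell|X,y]^2$. Let $\beta=\Pr(\mathcal A^c|X,y)$. The Cauchy--Schwarz inequality gives
\[
\E[1_{\mathcal A}\ell\,|X,y]\ge(1-\sqrt{3\beta})_+\,\E[\ell|X,y]\ge(1-\sqrt{3\beta})\,b_\Sigma(X).
\]
Since $\mathcal A$ is independent of $X$, we have $\E[\sqrt{3\beta}\,|X]\le\epsilon$. Therefore $R^*\ge\E[1_{\mathcal A}\ell]\ge(1-\epsilon)f(\Sigma)$.

\section{Multi-Task Minimax Risk as a Semidefinite Program}

{\it Proof outline:} It remains to evaluate $f$. We change variables so that the posterior covariance predicted by Eq.(\ref{feas}) becomes the identity. We then show that this prediction is accurate whenever there is a margin $\epsilon$ in either the prior precision or the noise. Replacing $d$ by $d_-$ supplies the first kind of margin, and replacing it by $d_+$ supplies the second.

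{\it Change of variables:} Take $K,\Sigma\succ0$ and numbers $q_i>0$. Let $\theta\in\R^{nd}$ be the concatenation of the rows of $\sqrt d\,K^{-1/2}W$, and put
\begin{equation}\label{white}
v_s=\sqrt{q_{i(s)}}\,K^{1/2}e_{i(s)} .
\end{equation}
Let $Z$ be the $N\times nd$ matrix with rows $v_s\otimes x_s$. Under $\pi_\Sigma$, the vector $\theta$ has precision $B\otimes I$, where $B=K^{1/2}\Sigma^{-1}K^{1/2}$. The rescaled labels $\sqrt{dq_{i(s)}}\,y_s$ equal $Z\theta$ plus independent noise of variances $dq_{i(s)}\sigma_{i(s)}^2$.

For a diagonal noise covariance $D$, define
\begin{equation}\label{M}
M=\begin{pmatrix}B\otimes I&Z^T\\ Z&-D\end{pmatrix},\qquad
J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\end{equation}
These matrices have size $r=nd+N$. When $M$ is invertible, block inversion shows that the upper left block $P$ of $M^{-1}$ is the posterior covariance of $\theta$. The corresponding posterior loss is
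\begin{equation}\label{loss}
d^{-1}\tr\big((K^{1/2}AK^{1/2}\otimes I)\,P\big).
\end{equation}
This equals $\tr(AK)$ when $P=I$.

{\it Lemma 2:} Let $v_1,\dots,v_N\in\R^n$ be such that
\begin{equation}\label{bal}
B=I-\sum_sv_sv_s^T,\qquad D=\diag(1-d|v_s|^2)
\end{equation}
are both positive semidefinite. Suppose that $B\succeq\epsilon I$ or $D\succeq\epsilon I$, and that Eq.(\ref{dim}) holds. Then there is an event $\cG$, determined by $X$, on which $M$ is invertible, with
\[
\Pr(\cG^c)\le e^{-c\epsilon^3d},\qquad
\big\|\E[1_{\cG}M^{-1}]-J\big\|\le\epsilon .
\]

{\it Notation for the proof:} Index the Gaussian coordinates by $\alpha=(s,a)$, where $1\le a\le d$. Let $H_\alpha$ be the symmetric matrix with zero diagonal blocks and upper right block $(v_s\otimes e_a)e_s^T$. Thus $M=\E M+\sum_\alpha x_\alpha H_\alpha$. Write $\Gamma(G)=\sum_\alpha H_\alpha GH_\alpha$. Direct multiplication gives
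\begin{align*}
\Gamma(I)&=\big((I-B)\otimes I\big)\oplus(I-D),\\
\Gamma(J)&=\big((B-I)\otimes I\big)\oplus(I-D).
\end{align*}
In particular, $\E M=J+\Gamma(J)$.

We let $M$ act by multiplication on $\R^r$-valued polynomials in $X$, with inner product $\langle\phi,\psi\rangle=\E[\phi\cdot\psi]$. Let $\cH_j$ be the span of the Hermite polynomials of total degree $j$. We use the following standard facts \cite{janson}. The spaces $\cH_j$ are orthogonal. The derivative $\partial_\alpha$ lowers the degree by one, and its adjoint $\partial_\alpha^*=x_\alpha-\partial_\alpha$ raises it by one. Also $\partial_\alpha\partial_\beta^*=\partial_\beta^*\partial_\alpha+1_{\alpha=\beta}$, and $\sum_\alpha\|\partial_\alpha\phi\|^2=j\|\phi\|^2$ on $\cH_j$. With $U=\sum_\alpha H_\alpha\partial_\alpha^*$ we have
\begin{equation}\label{split}
M=J+\Gamma(J)+U+U^* .
\end{equation}
Constants in $O(\cdot)$ are absolute and do not depend on $C$.

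{\it Second moments:} Let $G=g_1I\oplus g_2I$ be either $I$ or $J$. The commutation rule gives $U^*GU=\Gamma(G)+E_G$, where $E_G$ is symmetric, preserves degree, and satisfies
\[
\langle\phi,E_G\phi\rangle=\sum_{\alpha,\beta}\langle H_\alpha\partial_\beta\phi,\,GH_\beta\partial_\alpha\phi\rangle .
\]
Write $\phi=(z,\eta)\in\cH_j$ in the blocks of Eq.(\ref{M}). The last expression equals
\begin{multline*}
g_1\sum_{s,s',a}(v_s\cdot v_{s'})\,\langle\partial_{s'a}\eta_s,\partial_{sa}\eta_{s'}\rangle\\
+g_2\sum_{s,a,a'}\big\langle(v_s\otimes e_a)\cdot\partial_{sa'}z,\ (v_s\otimes e_{a'})\cdot\partial_{sa}z\big\rangle .
\end{multline*}
Since $D\succeq0$, we have $|v_s|^2\le1/d$. By Cauchy--Schwarz, the first sum is at most $d^{-1}\sum_\alpha\|\partial_\alpha\eta\|^2$ in absolute value. The second is at most
\[
\sum_{s,a,a'}\|(v_s\otimes e_a)\cdot\partial_{sa'}z\|^2\le d^{-1}\sum_\alpha\|\partial_\alpha z\|^2 .
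\]
It follows that
\begin{equation}\label{cross}
\|E_G\|\le j/d\quad\text{on }\cH_j .
\end{equation}

{\it Factorization:} Put $k=\lfloor\epsilon^2d/1800\rfloor$ and work in the finite dimensional space $\cH_0\oplus\dots\oplus\cH_k$. Let $U_k$ and $E$ agree with $U$ and $E_J$ in degrees below $k$, and vanish in degree $k$. Define
\[
T=JU_k,\qquad F=(I+T^*)J(I+T).
\]
Expanding gives $F=J+U_k+U_k^*+U_k^*JU_k$. Comparison with Eq.(\ref{split}) shows that, for every $\phi$ in this space,
\begin{equation}\label{resid}
M\phi=(F-E)\phi+(\Gamma(J)+U)\phi_k ,
\end{equation}
where $\phi_j$ denotes the component of degree $j$. By Eq.(\ref{cross}), the last term has norm at most $3\|\phi_k\|$.

The operator $T$ raises the degree and exchanges the two blocks. It therefore maps distinct degree and block components to orthogonal subspaces. By Eq.(\ref{cross}) with $G=I$, its squared norm is at most $1+k/d$ on either block. On the block with the margin it is at most $1-\epsilon+k/d$. Since $k/d\le\epsilon/4$,
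\begin{equation}\label{contr}
\|T\|^2\le1+\epsilon/4,\qquad \|T^2\|\le\sqrt{1-\epsilon/2}\le e^{-\epsilon/4}.
\end{equation}

{\it Decay in the degree:} Let $1\le\omega\le e^{\epsilon/16}$, and let $\Omega$ multiply $\cH_j$ by $\omega^j$. Then
\[
\Omega F\Omega^{-1}=(I+\omega^{-1}T^*)J(I+\omega T).
\]
Writing $(I+\omega T)^{-1}=(I-\omega T)(I-\omega^2T^2)^{-1}$ bounds its norm by $3/(1-e^{-\epsilon/8})\le30/\epsilon$. The same bound holds for $(I+\omega^{-1}T^*)^{-1}$. The operator $E$ commutes with $\Omega$ and has norm at most $\epsilon^2/1800$. A Neumann series now shows that $F-E$ is invertible, with
\begin{equation}\label{weighted}
\|\Omega(F-E)^{-1}\Omega^{-1}\|\le1800\,\epsilon^{-2}.
\end{equation}
For a constant unit vector $u\in\cH_0=\R^r$, set $\phi=(F-E)^{-1}u$. Taking $\omega=e^{\epsilon/16}$ gives
\begin{equation}\label{decay}
\|\phi\|=O(\epsilon^{-2}),\qquad \|\phi_k\|=O(\epsilon^{-2}e^{-\epsilon k/16}).
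\end{equation}

{\it The mean:} Let $\psi=F^{-1}u$. Since $T^*u=0$, its components are $\psi_j=(-T)^jJu$. Thus $\langle u,\psi\rangle=u^TJu$, and Eq.(\ref{contr}) gives $\|\psi_j\|\le2e^{-\epsilon j/8}$. The resolvent identity, used twice, reads
\[
\langle u,\phi\rangle=u^TJu+\langle\psi,E\psi\rangle+\langle E\psi,(F-E)^{-1}E\psi\rangle .
\]
Summing Eq.(\ref{cross}) over degrees gives $|\langle\psi,E\psi\rangle|=O(d^{-1}\epsilon^{-2})$ and $\|E\psi\|^2=O(d^{-2}\epsilon^{-3})$. Using Eq.(\ref{weighted}) with $\omega=1$, we get for large $C$
\begin{equation}\label{mean}
|u\cdot\E\phi-u^TJu|=O\Big(\frac1{d\epsilon^2}+\frac1{d^2\epsilon^5}\Big)\le\frac\epsilon2 .
\end{equation}

{\it Passing to the exact inverse:} The linear map $u\mapsto\phi$ defines a random $r\times r$ matrix $\Phi$. Write $M\Phi=I+\Delta$. Applying Eqs.(\ref{resid}) and (\ref{decay}) to each column gives
\[
\E\|\Phi\|_F^2=O(r\epsilon^{-4}),\qquad \E\|\Delta\|_F^2=O(r\epsilon^{-4}e^{-\epsilon k/8}).
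\]
Let $\cG=\{\|\Delta\|_F\le1/2\}$. On $\cG$ the matrix $M$ is invertible, with $M^{-1}=\Phi(I+\Delta)^{-1}$. Both on and off $\cG$ we have
\[
\|1_{\cG}M^{-1}-\Phi\|\le2\|\Phi\|_F\|\Delta\|_F .
\]
By the Cauchy--Schwarz and Markov inequalities, the expectation of this quantity and $\Pr(\cG^c)$ are both $O(r\epsilon^{-4}e^{-\epsilon k/16})$. Now $k\ge\epsilon^2d/3600$ and $\epsilon^{-3}\le d\le r$. For $c=10^{-5}$ and large $C$, both are therefore at most $\min(\epsilon/2,e^{-c\epsilon^3d})$. Since $\E[1_{\cG}M^{-1}]-J$ is symmetric, Eq.(\ref{mean}) completes the proof of Lemma 2.

{\it Upper bound on the risk:} Fix a positive definite $\Sigma\in\cK$. The map
\[
\Psi(K)=(\Sigma^{-1}+Q_{d_+}(K))^{-1}
\]
is continuous, monotone and bounded above by $\Sigma$. For small $\gamma>0$, each diagonal entry of $\gamma Q_{d_+}(\gamma I)$ is at most $1-\epsilon$, because $m_i\le d$ or $\sigma_i>0$. Hence $\Psi(\gamma I)\succeq\gamma I$ for small $\gamma$. The iterates starting there increase to a fixed point $K\succ0$, and $\tr(AK)\le V(d_+)$.

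Use this $K$ in Eq.(\ref{white}), with $q_i=1/(d_+(\sigma_i^2+K_{ii}))$. The fixed point equation and the choice of $q_i$ give
\begin{align*}
I-\textstyle\sum_sv_sv_s^T&=K^{1/2}\Sigma^{-1}K^{1/2},\\
1-d|v_s|^2&=\epsilon+dq_{i(s)}\sigma_{i(s)}^2 .
\end{align*}
Thus Eq.(\ref{bal}) describes our experiment with extra noise of variance $\epsilon$ on each rescaled label, and $D\succeq\epsilon I$. Extra noise can only increase the posterior covariance. Lemma 2 and Eq.(\ref{loss}) yield
\begin{equation}\label{upper}
f(\Sigma)\le(1+\epsilon)V(d_+)+\E[1_{\cG^c}\,b_\Sigma(X)] .
\end{equation}
Since $b_\Sigma(X)\le\tr(A\Sigma)\le V_0$, Lemma 1(a) gives the upper bound in Eq.(\ref{main}).

{\it Lower bound on the risk:} Take any pair $(K_0,\Sigma_0)$ feasible for $V(d_-)$, and put $(K,\Sigma)=(1-\epsilon)(K_0,\Sigma_0)$. This pair is still feasible, because $Q_{d_-}(K)\preceq Q_{d_-}(K_0)/(1-\epsilon)$.

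Use Eq.(\ref{white}) with $q_i=1/(d(\sigma_i^2+K_{ii}))$, and define $B,D$ by Eq.(\ref{bal}). Now $D$ is exactly the noise covariance of the rescaled labels. Since $Q_d=(1-\epsilon)Q_{d_-}$ and $K\preceq\Sigma$, feasibility gives
\[
B\succeq\epsilon I+(1-\epsilon)K^{1/2}\Sigma^{-1}K^{1/2}\succeq K^{1/2}\Sigma^{-1}K^{1/2}.
\]
So $B\succeq\epsilon I$, and $B$ corresponds to the prior with $\Sigma'=K^{1/2}B^{-1}K^{1/2}\preceq(1-\epsilon)\Sigma_0$. Lemma 2 and Eq.(\ref{loss}) give $f(\Sigma')\ge(1-\epsilon)\tr(AK)$. Lemma 1(b) then gives
\[
R^*\ge(1-\epsilon)^3\tr(AK_0).
\]
Taking the supremum over $(K_0,\Sigma_0)$ proves Theorem 1.

\section{Regression on a Graph with Few Samples per Node}

{\it Problem setup:} Let $L$ be the Laplacian of a connected simple graph on the tasks, and assume that
\[
\sum_{\text{edges }\{i,i'\}}|w_i-w_{i'}|^2\le S
\]
for some $S>0$. Thus $p=1$ and $L_1=L/S$. Take $A=I/n$. Every node has noise level $\sigma\ge0$ and $m$ samples, where $1\le m\le d/2$. We assume $N=nm\ge d+8$. With fewer than $d$ samples in total, even a common parameter cannot be identified and the risk is infinite.

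{\it Theorem 2:} Under Eq.(\ref{dim}), on every such graph,
\begin{equation}
(1-3\epsilon)V(d_-)\le R^*\le(1+2\epsilon)V(d_+).
\end{equation}

{\it Proof:} By Lemma 1(a), it suffices to bound the last term of Eq.(\ref{upper}) by $\epsilon V(d)$. Compare the posterior mean with the estimator that assigns the pooled least squares solution to every node. Let $\bar w$ be the average of the $w_i$. The spectral gap of $L$ is at least $n^{-2}$, so the prior expectation of $\sum_i|w_i-\bar w|^2$ is at most $n^2S$. Therefore
\[
b_\Sigma(X)\le\tr\big((X^TX)^{-1}\big)\big(\|X\|_F^2\,n^2S+N\sigma^2\big)+nS .
\]
Each diagonal entry of $(X^TX)^{-1}$ is distributed as $1/\chi^2_{N-d+1}$, which has bounded fourth moment for $N\ge d+8$. H\"older's inequality gives $(\E b_\Sigma^2)^{1/2}=O(N^5(S+\sigma^2))$.

Next we bound $V(d)$ from below. The pair $\Sigma=Sn^{-2}I$, $K=\Sigma/2$ is feasible because $m\le d/2$. When $\sigma>0$, so is the pair $K=\frac{d\sigma^2}{2N}\mathbf 1\mathbf 1^T+\gamma I$, $\Sigma=4K$, for small $\gamma>0$. Together they give $V(d)\ge(S+\sigma^2)/(4N^2)$. By Cauchy--Schwarz,
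\[
\E[1_{\cG^c}b_\Sigma]=O(N^7e^{-c\epsilon^3d/2})\,V(d)\le\epsilon V(d)
\]
when $C$ is large. This proves the theorem.

{\it Vertex-transitive graphs:} Here the program can be solved. Let $\lambda_j$ be the eigenvalues of $L$, and let $g(a)=a\tau/(a+\tau)$ for $\tau>0$. Pinsker's value is
\[
\mathsf P(\tau)=\sup\Big\{\frac1n\sum_jg(a_j):\ a_j>0,\ \sum_j\lambda_ja_j\le S\Big\}.
\]
A Lagrange multiplier gives $\mathsf P(\tau)=\tau\nu/n$, where $\nu$ and a cutoff $\kappa$ are determined by
\begin{equation}\label{water}
\nu=\sum_j\Big(1-\frac{\sqrt{\lambda_j}}{\kappa}\Big)_+,\quad
\frac S\tau=\sum_j\sqrt{\lambda_j}\,\big(\kappa-\sqrt{\lambda_j}\big)_+ .
\end{equation}
We claim that
\begin{equation}\label{trans}
V(t)=\sup\big\{\rho>0:\ \rho\le\mathsf P\big(t(\sigma^2+\rho)/m\big)\big\}.
\end{equation}

To see this, average a feasible pair over the automorphisms of the graph. Convexity preserves feasibility, and afterwards every $K_{ii}$ equals the objective value $\rho$. With $\tau=t(\sigma^2+\rho)/m$, the constraint reads $K\preceq g(\Sigma)$. Let $a_j$ be the diagonal entries of $\Sigma$ in an eigenbasis of $L$. Concavity of $g$ gives $n\rho\le\sum_jg(a_j)\le n\mathsf P(\tau)$.

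Conversely, suppose that $\rho<\mathsf P(\tau)$. By concavity we can choose admissible $a_j$, depending only on $\lambda_j$, with $\sum_jg(a_j)>n\rho$. The resulting $\Sigma$ is a function of $L$, so $g(\Sigma)$ has constant diagonal. Scaling $g(\Sigma)$ down until this diagonal equals $\rho$ gives a feasible $K$. The case $\rho=\mathsf P(\tau)$ follows by decreasing $\rho$ slightly, since $\mathsf P(\tau)/\tau$ is strictly decreasing. This proves Eq.(\ref{trans}).

For $t=d$, the solution satisfies $N\rho=d\nu(\sigma^2+\rho)$. Thus $d\nu$ is an effective number of parameters, and in the noiseless case it equals the number of samples.

{\it The cycle:} Let $m=1$ and $S=n\delta^2$. Let $\rho$ be the positive root of
\begin{equation}\label{cycle}
\rho^3=\frac{3}{4\pi^2}\,d^2\delta^2(\sigma^2+\rho)^2 .
\end{equation}
Suppose that $d/\log n\to\infty$ and $n\rho/(d(\sigma^2+\rho))\to\infty$. Then $R^*/\rho\to1$.

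Indeed, $\sqrt{\lambda_j}=2|\sin(\pi j/n)|$. When $\kappa\to0$ and $n\kappa\to\infty$, Riemann sums in Eq.(\ref{water}) give $\nu/n\sim\kappa/(2\pi)$ and $\delta^2/\tau\sim\kappa^3/(6\pi)$. Hence
\[
\mathsf P(\tau)^3\sim3\delta^2\tau^2/(4\pi^2).
\]
For $\tau$ within a constant factor of $d(\sigma^2+\rho)$, monotonicity shows that $\kappa$ is of order $\rho/\tau$. Both limits on $\kappa$ therefore hold. The root of Eq.(\ref{cycle}) changes by a factor $1+o(1)$ when its coefficient does. Eq.(\ref{trans}) and Theorem 2 with $\epsilon\to0$ give the assertion. In particular, with noiseless labels and $\log n\ll d\ll n$,
\[
R^*\sim\frac{3}{4\pi^2}\,d^2\delta^2 .
\]

{\it General graphs without noise:} For $m=1$ and $\sigma=0$, define
\[
\Lambda(t)=\inf\Big\{\frac{\tr(LK)}{\tr K}:\ 0\prec K\preceq t\diag(K_{ii})\Big\}.
\]
For $t\ge2$ we have
\begin{equation}
\frac{S}{2n\Lambda(t/2)}\le V(t)\le\frac{S}{n\Lambda(t)} .
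\end{equation}
For the upper bound, Eq.(\ref{feas}) implies both $K\preceq\Sigma$ and $K\preceq t\diag(K_{ii})$. For the lower bound, take $\Sigma$ admissible for $\Lambda(t/2)$, scale it so that $\tr(L\Sigma)=S$, and put $K=\Sigma/2$.

If $u$ is supported on at most $t$ nodes, then $uu^T$ is a limit of matrices admissible for $\Lambda(t)$. So $\Lambda$ is a semidefinite relaxation of the spectral profile of the graph; see \cite{rst} for a different relaxation. In particular, one weakly attached group of about $d/4$ nodes can dominate the risk, however well connected the other nodes are.

\section{Conclusion and Discussion}

We have determined the minimax risk of high dimensional multi-task regression without requiring any task to be identifiable from its own samples.

\begin{itemize}
\item The risk is given by a semidefinite program in which the error of each task is added to its label noise. Apart from an exponentially small remainder, the approximation changes the value and the dimension by a relative amount of order $(\log(nd+N+p)/d)^{1/3}$.

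\item For graph-smooth parameters with few samples per node, the result holds on every connected graph with no remainder and no bound on the common mean. On vertex-transitive graphs it reduces to one scalar equation.

\item The random matrix estimate requires a margin in only one of the prior precision and the noise. This is what makes it uniform over priors and valid for noiseless labels.
\end{itemize}

Our proof uses Gaussian inputs. A known common covariance can be removed by whitening, provided that similarity and loss are measured in the corresponding norm. Task-dependent covariances and coordinate sampling are not covered. Neither is the range $d=O(\log n)$, and we do not know whether the logarithm in Eq.(\ref{dim}) is necessary.

When $\cK$ is bounded and the noise is positive, $f$ attains its maximum at some $\Sigma^*$. The estimator of Lemma 1(a) is then the posterior mean for $\pi_{\Sigma^*}$, that is, least squares with a quadratic penalty coupling the tasks. We have not shown that the maximizer of the semidefinite program can replace $\Sigma^*$ in this estimator. Such a result, and a data-driven choice of the penalty, would be useful next steps.

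\begin{thebibliography}{99}
\bibitem{emp} T.~Evgeniou, C.~A. Micchelli, and M.~Pontil, ``Learning multiple tasks with kernel methods,'' {\em J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{wwks} W.~Wang, J.~Wang, M.~Kolar, and N.~Srebro, ``Distributed stochastic multi-task learning with graph regularization,'' arXiv:1802.03830, 2018.
\bibitem{tyagi} H.~Tyagi, ``Joint estimation of smooth graph signals from partial linear measurements,'' arXiv:2505.23240, 2025.
\bibitem{pinsker} M.~S. Pinsker, ``Optimal filtering of square-integrable signals in Gaussian noise,'' {\em Probl. Inf. Transm.}, vol.~16, 1980.
\bibitem{swt} V.~Sadhanala, Y.-X. Wang, and R.~J. Tibshirani, ``Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers,'' in {\em NeurIPS}, 2016.
\bibitem{kvz} A.~Kirichenko and H.~van Zanten, ``Minimax lower bounds for function estimation on graphs,'' arXiv:1709.06360, 2017.
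\bibitem{kalan} S.~M. Mousavi Kalan, Z.~Fabian, A.~S. Avestimehr, and M.~Soltanolkotabi, ``Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks,'' in {\em NeurIPS}, 2020.
\bibitem{chen} S.~Chen, Q.~Zheng, Q.~Long, and W.~J. Su, ``Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?'' {\em J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{duan} Y.~Duan and K.~Wang, ``Adaptive and robust multi-task learning,'' {\em Ann. Statist.}, vol.~51, 2023.
\bibitem{klopp} O.~Klopp and M.~Pensky, ``Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study,'' {\em Ann. Statist.}, vol.~43, 2015.
\bibitem{dicker} L.~H. Dicker, ``Ridge regression and asymptotic minimax estimation over spheres of growing dimension,'' {\em Bernoulli}, vol.~22, 2016.
\bibitem{pwx} R.~Pathak, M.~J. Wainwright, and L.~Xiao, ``Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints,'' {\em Ann. Statist.}, vol.~52, 2024.
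\bibitem{ashton} S.~R.~F. Ashton and P.~Sollich, ``Learning curves for multi-task Gaussian process regression,'' in {\em NeurIPS}, 2012.
\bibitem{wagner} S.~Wagner, R.~Couillet, M.~Debbah, and D.~T.~M. Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' {\em IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{cm} C.~Cheng and A.~Montanari, ``Dimension free ridge regression,'' {\em Ann. Statist.}, vol.~52, 2024.
\bibitem{bbvh} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' {\em Invent. Math.}, vol.~234, 2023.
\bibitem{lehner} F.~Lehner, ``Computing norms of free operators with matrix coefficients,'' {\em Amer. J. Math.}, vol.~121, 1999.
\bibitem{ct} J.~M. Combes and L.~Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' {\em Comm. Math. Phys.}, vol.~34, 1973.
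\bibitem{sion} M.~Sion, ``On general minimax theorems,'' {\em Pacific J. Math.}, vol.~8, 1958.
\bibitem{janson} S.~Janson, {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{rst} P.~Raghavendra, D.~Steurer, and P.~Tetali, ``Approximations for the isoperimetric and spectral profile of graphs and related parameters,'' in {\em STOC}, 2010.
\end{thebibliography}

\end{document}
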